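# Cooperation with the least patience: Sharp discount thresholds for reinforcement learning across all mechanisms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Reinforcement learners can sustain cooperation through reciprocity or environmental feedback if their discount factor $\gamma$ is large enough. Such conditions have been derived one mechanism at a time. Here we ask how small $\gamma$ can be when the mechanism is arbitrary. For a cooperative act with cost $c$ and benefit $b$, rare exploration and large batches, there are three sharp thresholds. Cooperative equilibria appear at $c/b$. Below this value, two Q-learners who observe the state end in defection from every initial condition. With a hidden state, Q-learners can be kept almost fully cooperative down to $c/(b+c)$, and actor–critic learners down to $c/(b+2c)$. All three thresholds are attained by mechanisms in which nobody observes a co-player and defection is never punished. The Q-learning threshold is an instance of a general result: in any finite game, at any fixed discount factor, an explicit elimination procedure determines, up to ties, which outcomes some mechanism can sustain.

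---

Cooperation trades a present cost for a later return. Theories of cooperation therefore tend to produce rules that compare the cost-to-benefit ratio with some measure of that return [1]. Such rules matter both for the design of cooperative artificial agents and for the prevention of collusion among them [2].

Geng et al. [3] recently derived these rules for multi-agent reinforcement learning. They model a mechanism as a partially observable stochastic game and show that strict best responses in an associated Bellman system are stable under both Q-learning and actor–critic learning. For donation games they obtain $\gamma>c/b$ and $\gamma>c/(b-c)$ under direct reciprocity, and $\gamma q>c/b$ when reputations are seen with probability $q$. For two environmental states with benefits $b_{\rm A}>b_{\rm B}$, they obtain $\gamma>c/b_{\rm A}$ and $\gamma>c/(b_{\rm A}-b_{\rm B})$. None of these falls below the classical repeated-game threshold [4] for the largest available benefit. Because their framework places all mechanisms in one model, it allows us to ask whether any mechanism can do with less patience.

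Earlier work does not settle this. The folk theorem for Q-learning of Ashkenazi-Golan et al. [5] concerns patient agents near equilibria, under perfect or public monitoring. Results on the elimination of dominated actions [6–8] concern learning over the actions of a single stage game. Hidden states are known to bias value estimates and to cause oscillation or convergence to poor policies [9,10], and Barfuss and Mann [11] found numerically that they can resolve a social dilemma. These examples do not determine how far the effect can go.

We optimize over all mechanisms and consider all trajectories, whether or not they converge. We obtain matching impossibility results and constructions (Table 1), and for Q-learning we extend them to arbitrary finite games. Complete proofs are in the Supplementary Information.

## 1 Results

### 1.1 Model overview

A *mechanism* is a finite partially observable stochastic game. In a *donation mechanism*, cooperation ($\mathrm C$) costs $c$ and gives the others a total benefit of at most $b>c$, and no agent receives more than $b$ in a round. Defection ($\mathrm D$) costs and gives nothing. Recipients, benefits and observations may depend on the state in any way. This covers finite memory, reputations, networks and environmental change.

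A mechanism is *feedback-free* if each agent's observations depend only on an exogenous process and on its own past actions. With policies fixed, nothing an agent does then changes what the others do. In the donation game, unconditional defection is then optimal at every $\gamma$.

Agents follow the learning dynamics of ref. [3] (Methods). For Q-learning, we take the exploration rate $\varepsilon$ small and then the batch size $B$ large. Large batches exclude the cooperation produced by unequal update frequencies, which requires no patience at all [3,7].

### 1.2 Equilibrium cooperation

Consider any donation mechanism with any number of agents. If

$$\gamma<c/b, \tag{1}$$

then universal defection is the only best-response-consistent profile (Theorem 1). The proof is an accounting argument. Each cooperative act must be followed by an expected value of at least $c/\gamma$. In a stationary population, each act funds a total value of at most $(b-c)/(1-\gamma)$.

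Grim Trigger attains this threshold, and so does a feedback-free mechanism (Proposition 1). After defecting, an agent is briefly shown the observation that normally accompanies a long spell of mutual defection. It then values defection as though such a spell followed. This is a confusion of correlation with causation, as in ref. [12]. Stability under partial observation therefore does not certify that cooperation serves the agent's interest.

### 1.3 Q-learning under an observed state

The absence of cooperative equilibria does not exclude cooperative cycles. For two Q-learners who both observe the state, we exclude these with the Lyapunov function

$$\max_s\sum_{i=1}^2\Big[\max_aQ^i(s,a)-\Big(1-\frac cb\Big)Q^i(s,\mathrm D)\Big].$$

Under condition (1), defection becomes greedy in every state after a finite time, for every transition rule and initial condition (Theorem 2).

### 1.4 Q-learning under a hidden state

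With a hidden state, the threshold falls to

$$\gamma>\frac{c}{b+c}. \tag{2}$$

Under this condition, a fixed feedback-free mechanism keeps the cooperation rate as close to one as desired, forever, from an open set of initial Q-tables. Below the threshold, every donation mechanism ends in defection (Corollary 1).

The mechanism has many interchangeable observations that ask for cooperation. At any time one of them, at which the agent still prefers to cooperate, is used in almost every round. The others appear rarely, and cooperation at them is followed by an observation of high estimated value. When the preference at the frequent observation wears off, the mechanism switches to another.

Building up a preference and then spending it is a known way to exploit no-regret learners [13,14]. Here it can be repeated indefinitely, because a batch-averaged update moves rare and frequent observations at the same speed. The number of observations needed is of order $1/(\gamma-c/(b+c))$ near the threshold, and this order is optimal (Proposition 2).

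### 1.5 Q-learning in arbitrary games

Consider a finite game with payoffs $u^i$ and action sets $\mathcal A^i$. Let $Z=\prod_iZ^i$ be a product of nonempty action subsets, and let $\mu$ range over distributions on the co-players' profiles $Z^{-i}$. Define

$$\overline u^i=\max_\mu\max_{a\in\mathcal A^i}u^i(a,\mu),\qquad \underline u^i=\min_\mu\max_{a\in\mathcal A^i}u^i(a,\mu).$$

The *margin* of an action $a$ is

$$m^i(a;Z)=\max_\mu\min_{a'\in\mathcal A^i\setminus\{a\}}\big[u^i(a,\mu)-u^i(a',\mu)\big]+\frac{\gamma}{1-\gamma}\big(\overline u^i-\underline u^i\big). \tag{3}$$

Start from all actions, repeatedly delete those with negative margin, and call the surviving set $Z_\gamma$. It is nonempty, because best responses to surviving profiles are never deleted. At $\gamma=0$ it is the set of correlated rationalizable profiles [15,16].

Under every mechanism, greedy play eventually lies in $Z_\gamma$ (Theorem 3). Conversely, unless a surviving margin is exactly zero, *every* distribution on $Z_\gamma$ can be sustained to any accuracy by a feedback-free mechanism (Theorem 4). The mechanism makes no payments and controls only what the agents observe. For the sampled algorithm, the outcome persists for a time exponential in $B$, at any learning rate.

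For example, one player can be made to lose almost every round of Matching Pennies. As a second example, let $N$ firms with zero cost choose prices in $\{1,\dots,P\}$, with the cheapest firms sharing one unit of demand. Here $\overline u^i\ge P-1$, $\underline u^i\le1/N$, and the first term of (3) is at least $-1/N$. The monopoly price can therefore be sustained once $\gamma>1/(N(P-1))$. The trigger-strategy threshold, in contrast, tends to $1-1/N$ as $P$ grows.

### 1.6 Actor–critic learning

Actor–critic learning has the same stability criterion as Q-learning [3], but a lower threshold (Theorem 5):

$$\gamma>\frac{c}{b+2c}. \tag{4}$$

A Q-learner values an observation by its best action, so its values lie between $0$ and $b/(1-\gamma)$ in the long run. A critic evaluates the current policy, which may include unreturned cooperation, so its values reach down to $-c/(1-\gamma)$. Our mechanism uses this entire range. It makes two of the agent's own policy parameters rotate, and uses their angle to choose the frequent observation.

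| Behavior | Mechanisms | Sharp threshold | At $b=2c$ |
|---|---|---|---|
| Cooperative equilibrium, either algorithm | all | $c/b$ | $1/2$ |
| Persistent cooperation, Q-learning | two agents, observed state | $c/b$ | $1/2$ |
| Persistent cooperation, Q-learning | all | $c/(b+c)$ | $1/3$ |
| Persistent cooperation, actor–critic | all | $c/(b+2c)$ | $1/4$ |

**Table 1. Least patience compatible with cooperation.** Below each threshold, the behavior occurs in no donation mechanism of the class. Above it, some two-agent mechanism of the class gives almost full cooperation.

## 2 Discussion

The gap between equilibrium and learning is largest when cooperation is barely worthwhile. As $b$ approaches $c$, equilibrium cooperation requires $\gamma\to1$. Yet $\gamma=1/2$ suffices for Q-learners in every donation game, and $\gamma=1/3$ suffices for actor–critic learners.

At equilibrium, all value estimates describe one stationary distribution, so the values that agents expect must add up to what they produce. During learning, different entries summarize different mixtures of past distributions, and a hidden state allows them to stay inconsistent. This parallels the passage from correlated equilibrium to rationalizability when the common prior is dropped [16]. In particular, impatience and the absence of mutual monitoring do not by themselves exclude collusion when a third party controls the observations.

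Our positive results concern persistence from an open set of initial conditions, rather than emergence from defection. The mechanisms are engineered, and they use long schedules and large batches. We do not treat exact equality at the thresholds. Under an observed state, we leave open the threshold for actor–critic learning and for three or more Q-learners.

## 3 Methods

### 3.1 Environments

There are $N\ge2$ agents, each with at least two actions. States, observations and actions are finite, and observations are independent given the state. We assume that each fully mixed joint policy $X$ induces a unique stationary distribution, under which every observation has positive probability.

Draw the state from this distribution conditional on agent $i$ observing $o$. Let $i$ play $a$ while the others follow $X$. We write $R^i_X(o,a)$ for the expected reward and $T^i_X(o,a,o')$ for the law of the next observation. We abbreviate $T_av(o)=\sum_{o'}T^i_X(o,a,o')v(o')$ and drop the agent index when it is clear.

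A *mechanism for the game $u$* has rewards $u^i(\boldsymbol a)$ in every state. A *donation mechanism* has actions $\mathrm C=1$ and $\mathrm D=0$ and rewards

$$R^i(s,\boldsymbol a)=\sum_{j\ne i}b_{ij}(s)a^j-ca^i,$$

where each matrix $(b_{ij}(s))$ is nonnegative, with row and column sums at most $b$. Thus $R(o,\mathrm D)\in[0,b]$ and $R(o,\mathrm C)=R(o,\mathrm D)-c$. The *donation game* is the case $N=2$, $b_{12}=b_{21}=b$. The Q-gap is $\Delta(o)=Q(o,\mathrm C)-Q(o,\mathrm D)$.

In a feedback-free mechanism, the state is $(e,s^1,\dots,s^N)$. The component $e$ evolves autonomously. The record $s^i$ is updated from $(e,s^i,a^i)$ with independent randomness, and $o^i$ is a function of $(e,s^i)$.

### 3.2 Learning dynamics

For Q-learning, put $V(o)=\max_aQ(o,a)$ and define the Bellman target

$$\Phi_X(Q)(o,a)=R_X(o,a)+\gamma T_aV(o).$$

The $\varepsilon$-greedy policy picks a uniform action with probability $\varepsilon$ and a uniform maximizer otherwise. The *sampled algorithm* draws $B$ independent stationary transitions under this policy. It moves each visited entry a fraction $\alpha\in(0,1]$ of the way to its batch-averaged target.

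With time rescaled by $\alpha$, the deterministic dynamics of ref. [3] are

$$\dot Q=\sum_g\lambda_g(t)\,\nu_g\big(\Phi_g(Q)-Q\big). \tag{5}$$

Here $g$ ranges over pure greedy profiles of $Q(t)$, and a subscript $g$ refers to the corresponding $\varepsilon$-greedy policy. The diagonal matrix $\nu_g$ contains the probabilities that a batch visits each entry. The measurable weights $\lambda_g(t)\ge0$ sum to one and matter only at ties. A *solution* is an absolutely continuous curve satisfying (5) almost everywhere for some such weights, that is, a Filippov solution. Frequencies of play are averaged with the same weights.

For actor–critic learning, the critic solves $Q(o,a)=R_X(o,a)+\gamma T_aV(o)$ with $V(o)=\sum_aX(o,a)Q(o,a)$. In terms of the logits $z(o)=\log[X(o,\mathrm C)/X(o,\mathrm D)]$, the replicator equation of ref. [3] becomes, after rescaling time,

$$\dot z(o)=\Delta(o)=-c+\gamma\,(T_{\mathrm C}-T_{\mathrm D})V(o). \tag{6}$$

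### 3.3 Stable equilibria

A pure profile $g$ is *best-response consistent* if the solution of $Q(o,a)=R_g(o,a)+\gamma T_aV(o)$, with $V(o)=Q(o,g(o))$, has $g(o)$ as its unique maximizer for every agent and observation. This solution is then a locally exponentially stable equilibrium of (5). If the condition holds at $\varepsilon=0$, then $g$ is asymptotically stable under actor–critic learning [3].

---

# Supplementary Information

## S1 Introduction

Section S2 treats equilibria, and Section S3 treats Q-learning under an observed state. Sections S4 and S5 treat Q-learning and actor–critic learning under arbitrary mechanisms.

Throughout, $0\le\gamma<1$, $\|\cdot\|$ is the maximum norm, and $\rho=\max|R^i(s,\boldsymbol a)|/(1-\gamma)$. In a donation mechanism, $\rho\le b/(1-\gamma)$. "For large $B$" means for all $B$ above a bound that may depend on the mechanism, $\gamma$ and $\varepsilon$. "Eventually" means for all large $t$. Relations involving derivatives hold almost everywhere.

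We use two elementary facts about finitely many absolutely continuous functions $f_k$. First, the derivative of $\max_kf_k$ equals that of every maximizing $f_k$, almost everywhere. Second, it follows that for $0\le\theta<1$,

$$\dot f_k+f_k\le A+\theta\max_lf_l\ \text{ eventually, for all }k\quad\Longrightarrow\quad\limsup_{t\to\infty}\max_kf_k\le\frac A{1-\theta}. \tag{S1}$$

**Lemma 1.** *Fix a mechanism, $\varepsilon>0$ and $\xi\in(0,1]$. For large $B$, every solution of (5) satisfies*

$$\Big\|\dot Q+Q-\sum_g\lambda_g\Phi_g(Q)\Big\|\le\xi\quad\text{whenever }\|Q\|\le\rho+1.$$

*Eventually $\|Q\|\le\rho+\xi$. In a donation mechanism, eventually $V(o)\ge Q(o,\mathrm D)\ge-2\xi/(1-\gamma)$ as well.*

*Proof.* Let $p_0>0$ be the least stationary probability of an observation–action pair under the finitely many $\varepsilon$-greedy policies. The diagonal entries of $\nu_g$ lie in $[1-(1-p_0)^B,1]$. Also

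$$\|\Phi_g(Q)\|\le(1-\gamma)\rho+\gamma\|Q\|. \tag{S2}$$

The norm in the first claim is therefore at most $2(\rho+1)(1-p_0)^B$. When $\|Q\|>\rho$, (S2) gives $\frac{d}{dt}\|Q\|\le-p_0(1-\gamma)(\|Q\|-\rho)$, which proves the second claim. In a donation mechanism, $\Phi_g(Q)(o,\mathrm D)\ge\gamma\min_{o'}Q(o',\mathrm D)$. The last claim follows by applying (S1) to the functions $-Q(o,\mathrm D)$. ∎

All mechanisms constructed below run in *epochs* of fixed length, and their records are erased at the start of each epoch. Under any policy, the unique stationary distribution is the law of a uniformly chosen round of one epoch. We can thus compute $R_X$ and $T_X$ from expected counts per epoch.

## S2 Equilibria of Arbitrary Mechanisms

Put $\eta=\varepsilon/2$, $v_0=\eta b/(1-\gamma)$ and $c_\eta=c-\gamma v_0$.

**Theorem 1 (Universal equilibrium threshold).** *Suppose that $\varepsilon\in[0,1]$ and $\gamma b<(1-\eta)c_\eta$, which holds for all small $\varepsilon$ if $\gamma<c/b$. In any donation mechanism, let agent $i$ cooperate at $o$ with probability $\eta+(1-2\eta)G^i(o)$, where $G^i(o)\in[0,1]$. Take a stationary distribution under which every observation has positive probability, and let*

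$$Q(o,a)=R(o,a)+\gamma T_aV(o),\qquad V=G\,Q(\cdot,\mathrm C)+(1-G)\,Q(\cdot,\mathrm D).$$

*If $\Delta^i(o)\ge0$ whenever $G^i(o)>0$, then $G^i\equiv0$ for all $i$.*

Taking $G\in\{0,1\}$ covers best-response-consistent profiles. Taking $\varepsilon=0$ covers actor–critic equilibria, pure or mixed, that use only maximizing actions.

*Proof.* Fix an agent. Since $G\Delta\ge0$, we have $V\ge Q(\cdot,\mathrm D)\ge\gamma\min V$, and hence $V\ge0$. Wherever $G>0$, the inequality $\Delta\ge0$ then gives $\gamma T_{\mathrm C}V\ge c$. Define

$$U=(V-v_0)^+,\qquad w=G\,T_{\mathrm C}U+(1-G)\,T_{\mathrm D}U.$$

Because $U\ge V-v_0$ and $U\ge0$,

$$\gamma w\ge c_\eta G. \tag{S3}$$

Let $y^i(o)=\mathbb E[\sum_jb_{ij}(s)G^j(o^j)\mid o^i=o]$, so that $R(o,\mathrm D)\le\eta b+y(o)$. The Bellman equation and $\eta b=(1-\gamma)v_0$ give $V-v_0\le y-cG+\gamma w$. By (S3), $y-c_\eta G+\gamma w$ is nonnegative. Since $c_\eta\le c$, we conclude that

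$$U\le y-c_\eta G+\gamma w. \tag{S4}$$

The actual policy gives each action at least $1-\eta$ times its probability under $G$. Stationarity therefore gives $\mathbb EU(o)=\mathbb EU(o')\ge(1-\eta)\mathbb Ew(o)$.

Put $\bar G=\sum_i\mathbb EG^i$ and $\bar w=\sum_i\mathbb Ew^i$. The bound on column sums gives $\sum_i\mathbb Ey^i\le b\bar G$. Averaging (S4) and summing over agents yields

$$(1-\eta-\gamma)\bar w\le(b-c_\eta)\bar G.$$

The hypothesis implies $\gamma<1-\eta$. Multiplying by $\gamma$ and using (S3), we obtain $(1-\eta)c_\eta\bar G\le\gamma b\bar G$. Hence $\bar G=0$. ∎

**Proposition 1 (Stable cooperation without feedback).** *Let $\gamma>c/b$ and $\delta>0$. Some feedback-free mechanism for the donation game has, for all small $\varepsilon\ge0$, a best-response-consistent profile with cooperation rate at least $1-\delta$.*

*Proof.* An epoch has $M^2$ ordinary rounds, followed by $M$ rounds in which both agents observe $\mathrm L$. In an ordinary round an agent observes $\mathrm W$, unless it defected at $\mathrm W$ in the previous round, in which case it observes $\mathrm L$.

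Let $g(\mathrm W)=\mathrm C$ and $g(\mathrm L)=\mathrm D$. At $\varepsilon=0$, the cooperation rate is $M/(M+1)$, and $R(\mathrm W,\mathrm D)=b$ and $R(\mathrm L,\mathrm D)=0$. The transitions are

$$T(\mathrm W,\mathrm C,\mathrm W)=1-M^{-2},\qquad T(\mathrm W,\mathrm D,\mathrm L)=1,\qquad T(\mathrm L,a,\mathrm L)=1-M^{-1}.$$

Thus $\Delta(\mathrm L)=-c$. As $M\to\infty$, we have $V(\mathrm L)\to0$ and $V(\mathrm W)\to(b-c)/(1-\gamma)$, so $\Delta(\mathrm W)\to(\gamma b-c)/(1-\gamma)>0$. Fix a large $M$. The claim follows because all these quantities are continuous in $\varepsilon$ at zero. ∎

## S3 Q-Learning under an Observed State

**Theorem 2 (Global defection).** *Let $\gamma<c/b$. There is $\varepsilon_0>0$, depending only on $b,c,\gamma$, with the following property. In every two-agent donation mechanism with $o^1=o^2=s$, for $0<\varepsilon<\varepsilon_0$ and large $B$, every solution of (5) eventually has $\Delta^i(s)<0$ for all $i$ and $s$.*

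*Proof.* Apply Lemma 1 with $\xi=\varepsilon$, and consider large $t$. Constants in $O(\cdot)$ depend only on $b,c,\gamma$. Let $x^i(s)$ be the total weight $\lambda_g$ of the profiles with $g^i(s)=\mathrm C$, and let $j$ denote the co-player of $i$. Extend the state transition kernel $T$ bilinearly to independent mixed actions. Since the state is observed,

$$\dot Q^i(s,a)+Q^i(s,a)=b_{ij}(s)x^j-ca+\gamma\sum_{s'}T(s,(a,x^j),s')V^i(s')+O(\varepsilon). \tag{S5}$$

The mixed action $x^i$ is supported on maximizers of $Q^i(s,\cdot)$. Averaging (S5) with these weights gives

$$\dot V^i(s)+V^i(s)=b_{ij}(s)x^j-cx^i+\gamma\sum_{s'}T(s,(x^1,x^2),s')V^i(s')+O(\varepsilon),$$

with the same kernel for both agents. Since $V^i\ge-O(\varepsilon)$, equation (S5) also gives

$$\dot Q^i(s,\mathrm D)+Q^i(s,\mathrm D)\ge b_{ij}(s)x^j-O(\varepsilon).$$

Define $\Lambda(s)=\sum_i[V^i(s)-(1-c/b)Q^i(s,\mathrm D)]$. Then $\Lambda\ge(c/b)(V^1+V^2)$, and

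$$\dot\Lambda(s)+\Lambda(s)\le\sum_i\Big(\frac cb\,b_{ij}(s)x^j-cx^i\Big)+\gamma\max_{s'}(V^1+V^2)(s')+O(\varepsilon).$$

The sum over $i$ is nonpositive, so the right side is at most $(\gamma b/c)\max\Lambda+O(\varepsilon)$. By (S1), eventually $\max\Lambda\le O(\varepsilon)$. Together with $V^i\ge-O(\varepsilon)$, this gives $\|V^i\|=O(\varepsilon)$. Now (S5) yields $\dot\Delta^i+\Delta^i=-c+O(\varepsilon)$, and the claim follows for small $\varepsilon$. ∎

The threshold is sharp, since Grim Trigger is best-response consistent for every fixed $\gamma\in(c/b,1)$ and all small $\varepsilon$ [3].

## S4 Q-Learning under Arbitrary Mechanisms

### S4.1 Elimination of actions

The following induction extends the argument for adaptive learning in normal-form games [6,7].

**Theorem 3.** *For every finite game $u$ and every $\gamma$, there is $\varepsilon_0>0$ with the following property. In every mechanism for $u$, for $0<\varepsilon<\varepsilon_0$ and large $B$, along every solution of (5), all greedy actions of each agent $i$ eventually lie in $Z^i_\gamma$.*

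*Proof.* Apply Lemma 1 with $\xi=\varepsilon$. Constants depend only on $u$ and $\gamma$. Suppose that all greedy actions eventually lie in a product set $Z$. Fix an agent and put $v_-=\liminf_t\min_oV(o)$ and $v_+=\limsup_t\max_oV(o)$.

For an observation $o$, let $\mu_t$ be the conditional law of the co-players' greedy actions given $o$, averaged with the weights $\lambda_g(t)$. It is eventually supported on $Z^{-i}$, and

$$\dot Q(o,a)+Q(o,a)=u(a,\mu_t)+\gamma w_t(a)+O(\varepsilon),$$

where $w_t(a)$ is an average of the current values $V(o')$. Integration gives, as $t\to\infty$,

$$Q(o,a)=u(a,\bar\mu_t)+\gamma\bar w_t(a)+O(\varepsilon)+o(1),\qquad\bar w_t(a)\in[v_-,v_+]. \tag{S6}$$

Here $\bar\mu_t$ is an exponentially weighted average of the $\mu_s$. It is a distribution on $Z^{-i}$ and does not depend on $a$.

Maximizing (S6) over $a$ gives $v_+\le\overline u+\gamma v_++O(\varepsilon)$ and $v_-\ge\underline u+\gamma v_--O(\varepsilon)$. Hence $v_+-v_-\le(\overline u-\underline u)/(1-\gamma)+O(\varepsilon)$. Using (S6) again,

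$$\min_{a'\ne a}\big[Q(o,a)-Q(o,a')\big]\le m(a;Z)+O(\varepsilon)+o(1).$$

For small $\varepsilon$, an action with negative margin is therefore eventually never greedy. The deletion procedure has finitely many steps, so induction completes the proof. ∎

### S4.2 Sustaining any surviving outcome

**Theorem 4 (A folk theorem at a fixed discount factor).** *Let $Z$ be a product set with $m^i(a;Z)>0$ for all $i$ and $a\in Z^i$. Let $\sigma$ be any distribution on $Z$, and let $\delta>0$. There are a feedback-free mechanism for $u$, a nonempty open convex set $\mathcal K$ of joint Q-tables, and $\varepsilon_0>0$ such that, for $0<\varepsilon<\varepsilon_0$:*

1. *At every $Q\in\mathcal K$, the stationary law of the joint action is within $\delta$ of $\sigma$ in total variation.*
2. *For large $B$, no solution of (5) starting in $\mathcal K$ leaves it.*
3. *For every $\alpha\in(0,1]$, the sampled algorithm started in $\mathcal K$ stays there for $t$ updates with probability at least $1-Ate^{-\kappa B}$. The constants $A,\kappa>0$ do not depend on $\alpha$, $B$ or $t$.*

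*Proof.* Let $m>0$ be the least margin, and set $n=1+\lceil6(\rho+2)/m\rceil$. For each agent, choose distributions on $Z^{-i}$ as follows: $\mu_a$ attains the maximum in (3) for $a\in Z^i$, $\mu_{\mathrm H}$ attains $\overline u$, and $\mu_{\mathrm L}$ attains $\underline u$. Let $a_{\mathrm H}$ be a best response to $\mu_{\mathrm H}$.

*Step 1: The mechanism.* Agent $i$ has the observations $\mathrm H$, $\mathrm L$ and $\mathrm W_{a,k}$, for $a\in Z^i$ and $1\le k\le n$. For a large integer $M$, an epoch has four phases.

- **Test.** Each agent sees each of its observations $\mathrm W_{a,k}$ for $M$ rounds. Its *cue* for $a$ is $\mathrm W_{a,k}$, where $k$ is the least index at which it played $a$ in at least $3M/4$ of these rounds. If there is no such index, take $k=1$. Agents who finish early see $\mathrm L$.
- **Lessons.** For each $i$, $a\in Z^i$ and $k$, there are $M^2$ pairs of rounds. In the first round of a pair, $i$ sees $\mathrm W_{a,k}$. In the second, it sees $\mathrm H$ if it played $a$ and $\mathrm L$ otherwise. In both rounds the others are *cued with* $\mu_a$: a profile is drawn exogenously from $\mu_a$, and each co-player sees its cue for its component.
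- **Valuation.** Each agent in turn sees $\mathrm H$ for $M^3$ consecutive rounds while the others are cued with its $\mu_{\mathrm H}$. It then sees $\mathrm L$ for $M^3$ consecutive rounds while they are cued with its $\mu_{\mathrm L}$.
- **Play.** All agents are cued with $\sigma$ for $M^4$ rounds.

The schedule and the draws are exogenous, and an agent's cues depend only on its own actions. The mechanism is thus finite and feedback-free.

*Step 2: The set $\mathcal K$.* Require $\|Q\|<\rho+1$ and, for every agent,

$$Q(\mathrm H,a_{\mathrm H})>\frac{\overline u}{1-\gamma}-\frac m4,\qquad\max_{a'}Q(\mathrm L,a')<\frac{\underline u}{1-\gamma}+\frac m4, \tag{S7}$$

$$\sum_{k=1}^n\min_{a'\ne a}\big[Q(\mathrm W_{a,k},a)-Q(\mathrm W_{a,k},a')\big]>1\qquad\text{for all }a\in Z^i. \tag{S8}$$

This set is open and convex. It contains the table with $Q(\mathrm H,\cdot)=\overline u/(1-\gamma)$, $Q(\mathrm L,\cdot)=\underline u/(1-\gamma)$ and $Q(\mathrm W_{a,k},a')=\mathbb I\{a'=a\}$.

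*Step 3: The Bellman targets.* Let $Q$ lie in the closure of $\mathcal K$, and let $\varepsilon\le1/8$. Let $X$ be $\varepsilon$-greedy for $Q$, with ties either split uniformly or resolved by a pure profile. Every action probability is then at least $7/8$ or at most $1/2$.

By (S8), each $a\in Z^i$ is the unique greedy action at some $\mathrm W_{a,k}$. Let $k(a)$ be the least index with $X(\mathrm W_{a,k},a)\ge7/8$. This probability is in fact at least $1-\varepsilon$. By Hoeffding's inequality, all cues equal the corresponding $\mathrm W_{a,k(a)}$ except with probability $O(e^{-M/32})$. Here and below, constants depend only on $u$, $\gamma$ and $n$.

Cued agents therefore play the drawn profile with probability $1-O(\varepsilon+1/M)$. The play phase occupies a fraction $1-O(1/M)$ of the epoch. This proves claim 1 for large $M$ and small $\varepsilon_0$.

Each of $\mathrm H$ and $\mathrm L$ appears $M^3$ times in its valuation block and $O(M^2)$ times elsewhere. For $k\ne k(a)$, the observation $\mathrm W_{a,k}$ appears $M^2$ times in its own lessons, $M$ times in the test, and $O(M^4e^{-M/32})$ times elsewhere in expectation. Write $\Phi=\Phi_X(Q)$. Up to errors $O(\varepsilon+1/M)$, and for $k\ne k(a)$,

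$$\begin{aligned}
\Phi(\mathrm H,a')&=u(a',\mu_{\mathrm H})+\gamma V(\mathrm H),\\
\Phi(\mathrm L,a')&=u(a',\mu_{\mathrm L})+\gamma V(\mathrm L),\\
\Phi(\mathrm W_{a,k},a')&=u(a',\mu_a)+\gamma V(\mathrm L)+\gamma\,\mathbb I\{a'=a\}\big[V(\mathrm H)-V(\mathrm L)\big].
\end{aligned}$$

Choose $M$ and $\varepsilon_0$ so that each error is at most $(1-\gamma)m/12$.

*Step 4: The targets lie inside $\mathcal K$.* By (S2), $\|\Phi\|\le\rho+\gamma$. The first two formulas of Step 3 show that $\Phi$ satisfies (S7) with slack at least $(1-\gamma)m/6$.

Moreover, $V(\mathrm H)-V(\mathrm L)\ge(\overline u-\underline u)/(1-\gamma)-m/2$. By the third formula and (3), each summand of (S8) with $k\ne k(a)$, evaluated at $\Phi$, is at least $m-m/2-m/6=m/3$. The remaining summand is at least $-2(\rho+1)$. By the choice of $n$, the sum is at least $2$.

Hence there is $\xi\in(0,1]$, independent of $Q$ and $X$, such that $\Phi_X(Q)+E\in\mathcal K$ whenever $\|E\|\le\xi$.

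*Step 5: Invariance.* By Lemma 1 and convexity, $F=\dot Q+Q$ lies in $\mathcal K$ while $Q$ does. At a first exit time $t$, we would have

$$Q(t)=e^{-t}Q(0)+\int_0^te^{-(t-s)}F(s)\,ds.$$

This is a convex combination of $Q(0)\in\mathcal K$, with positive weight, and a point in the closure of $\mathcal K$. It therefore lies in $\mathcal K$, a contradiction. This proves claim 2.

For claim 3, take $p_0$ as in Lemma 1. By Hoeffding's inequality, except with probability $Ae^{-\kappa B}$, a batch visits every entry at least $Bp_0/2$ times and its averaged target $\widehat\Phi$ is within $\xi$ of $\Phi$. The updated table $(1-\alpha)Q+\alpha\widehat\Phi$ then lies in $\mathcal K$. A union bound over $t$ updates completes the proof. ∎

**Corollary 1.** *For small $\varepsilon>0$ and large $B$, the following hold. If $\gamma<c/(b+c)$, then defection is eventually the only greedy action, along every solution in every donation mechanism. If $\gamma>c/(b+c)$, then Theorem 4 applies to the donation game with $\sigma$ concentrated on mutual cooperation.*

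*Proof.* In the donation game with all actions present, $\overline u=b$ and $\underline u=0$. The margins of $\mathrm C$ and $\mathrm D$ are $\gamma b/(1-\gamma)-c$ and $\gamma b/(1-\gamma)+c$. This gives the second claim.

For the first, repeat the proof of Theorem 3 with $u(a,\mu_t)$ replaced by $r_t-ca$, where $r_t\in[0,b]$ is the expected benefit at $o$. It gives $\limsup_t\Delta(o)\le\gamma b/(1-\gamma)-c+O(\varepsilon)$. ∎

### S4.3 The number of observations

Let $m=\gamma b/(1-\gamma)-c>0$. As $\gamma$ decreases to $c/(b+c)$, the construction uses $2n+2=O(1/m)$ observations per agent. The next result shows that this order is necessary for any fixed cooperation rate above one half.

**Proposition 2.** *In any donation mechanism, for $\varepsilon>0$ and large $B$, consider an agent with $n$ observations. Along every solution, the upper limit of its time-averaged cooperation rate is at most $\frac12+\frac{nm}{\gamma c}+\varepsilon$.*

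*Proof.* Apply Lemma 1 with a small $\xi$. Eventually $-O(\xi)\le V\le b/(1-\gamma)+O(\xi)$, and hence eventually $Q(\cdot,\mathrm C)\le b/(1-\gamma)-c+O(\xi)$. Let $P_g(o)=\sum_{o':\,g(o')=\mathrm C}T_g(o,\mathrm C,o')$. Since $V(o')=Q(o',\mathrm C)$ when $g(o')=\mathrm C$,

$$\dot\Delta(o)+\Delta(o)\le m-\gamma c\sum_g\lambda_gP_g(o)+O(\xi).$$

Let $x_g$ be the stationary probability that $g(o)=\mathrm C$. With probability at least $2x_g-1-\eta$, the action $\mathrm C$ is greedy in two consecutive rounds and is played in the first. Therefore $\sum_{o:\,g(o)=\mathrm C}P_g(o)\ge2x_g-1-\eta$.

Consider the bounded function $\Psi=\sum_o(\Delta(o)+m)^+$. Its derivative is the sum of $\dot\Delta(o)$ over the observations with $\Delta(o)>-m$. These include all observations at which $\mathrm C$ is greedy, so

$$\dot\Psi\le2nm-\gamma c\sum_g\lambda_g(2x_g-1-\eta)+O(n\xi).$$

The long-run time average of $\sum_g\lambda_gx_g$ is thus at most $\frac12+\frac\eta2+\frac{nm}{\gamma c}+O(n\xi)$. Exploration adds at most $\eta$ to the cooperation rate. Since $3\eta/2<\varepsilon$, a small enough $\xi$ gives the claim. ∎

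## S5 Actor–Critic Learning under Arbitrary Mechanisms

Below $c/b$, Theorem 1 leaves the smooth dynamics (6) without a cooperative equilibrium, even a mixed one. We therefore construct a rotation. Cycling was used to keep dominated strategies alive under other dynamics by Hofbauer and Sandholm [17].

**Theorem 5 (Actor–critic threshold).**

1. *If $\gamma<c/(b+2c)$, then in every donation mechanism all cooperation probabilities tend to zero exponentially, along every solution of (6).*
2. *If $\gamma>c/(b+2c)$ and $\delta>0$, then some feedback-free mechanism for the donation game has a nonempty open set of initial policies from which mutual cooperation has frequency at least $1-\delta$ at all times.*

*Proof.* Put $J=(b+c)/(1-\gamma)$, $m=\gamma J-c$ and $C_0=\gamma J+c$. The critic's values lie in $[-c/(1-\gamma),\,b/(1-\gamma)]$, so (6) gives

$$-C_0\le\dot z(o)\le m. \tag{S9}$$

The sign of $m$ is that of $\gamma-c/(b+2c)$. This proves claim 1. From now on, assume $m>0$.

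*Step 1: The rotation.* Fix an integer $n>108\,C_0/m$. Each agent has the observations $\mathrm H$, $\mathrm Y_1$, $\mathrm Y_2$, and $\mathrm W_k,\mathrm L_k$ for $k\in\mathbb Z_n$. Write $\zeta=(z(\mathrm Y_1),z(\mathrm Y_2))\in\mathbb R^2$, and divide the plane into $n$ equal angular sectors indexed cyclically by $\mathbb Z_n$.

Let $\omega=\min(c,m)/2$. On the annulus $1\le|\zeta|\le3$, define

$$f(\zeta)=\omega\,\frac{\zeta^\perp+(2-|\zeta|)\zeta}{|\zeta|},$$

where $\zeta^\perp$ is $\zeta$ rotated by a right angle. Extend $f$ continuously to the plane with $|f|\le2\omega$. Then $q_l(\zeta)=(c+f_l(\zeta))/(\gamma J)$ lies in $[0,1]$ for $l=1,2$.

*Step 2: The mechanism.* An epoch has four phases. The agents pass through the first two in parallel.

- **Test.** Each agent sees each $\mathrm Y_l$ for $M$ rounds. If it cooperates $M_l$ times, its record is $\hat\zeta_l=\log[(1+M_l)/(1+M-M_l)]$. Let $\hat k$ index the sector containing $\hat\zeta$, with boundaries assigned arbitrarily.
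- **Lessons.** For each observation $o\ne\mathrm H$, there are $M^2$ pairs of rounds. The agent first sees $o$. It then sees $\mathrm H$ if it cooperated and $\mathrm L_{\hat k}$ otherwise. The exception is $o=\mathrm Y_l$, where cooperation leads to $\mathrm H$ only with probability $q_l(\hat\zeta)$, and to $\mathrm L_{\hat k}$ otherwise.
- **Valuation.** For $M^3$ rounds, agent 1 sees $\mathrm H$ and agent 2 sees its $\mathrm L_{\hat k}$. The roles are then exchanged for $M^3$ rounds.
- **Play.** For $M^4$ rounds, each agent sees its $\mathrm W_{\hat k}$.

This mechanism is finite and feedback-free.

*Step 3: The gaps.* For small $d>0$, let $\mathcal U$ be the set of fully mixed joint policies in which both agents have $1\le|\zeta|\le3$, $X(\mathrm H,\mathrm C)\le d$, and $X(\mathrm W_k,\mathrm C),X(\mathrm L_k,\mathrm C)\ge1-d$ for all $k$. On $\mathcal U$, mutual cooperation has frequency at least $1-2d-O(1/M)$. Below, $o(1)$ refers to $M\to\infty$ and is uniform on $\mathcal U$.

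Let $p_k=\mathbb P(\hat k=k)$. Call $k$ *near* if $\zeta$ lies in sector $k-1$, $k$ or $k+1$, and *far* otherwise. By Hoeffding's inequality, $\hat\zeta$ lies within any fixed distance of $\zeta$ except with probability exponentially small in $M$. In particular, $p_k$ is exponentially small for far $k$.

All but a fraction $o(1)$ of the appearances of $\mathrm H$ lie in its valuation block. Hence $T(\mathrm H,a,\mathrm H)=1-o(1)$, and

$$\Delta(\mathrm H)=-c+o(1),\qquad V(\mathrm H)=\frac b{1-\gamma}+O(d)+o(1).$$

The observation $\mathrm L_k$ appears $p_kM^3$ times in the valuation phase in expectation, and $O(M^2)$ times elsewhere. If $p_k\ge M^{-1/2}$, the same reasoning gives $V(\mathrm L_k)=-c/(1-\gamma)+O(d)+o(1)$. The other indices have total probability at most $nM^{-1/2}$. Therefore

$$\mathbb E\big|V(\mathrm H)-V(\mathrm L_{\hat k})-J\big|=O(d)+o(1).$$

The observations $\mathrm Y_l$, and $\mathrm W_k,\mathrm L_k$ for far $k$, appear as first rounds of lessons in all but a fraction $o(1)$ of cases. By (6), up to errors $O(d)+o(1)$,

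$$\Delta(\mathrm Y_l)=-c+\gamma Jq_l(\zeta)=f_l(\zeta),\qquad\Delta(\mathrm W_k)=\Delta(\mathrm L_k)=m\quad(k\text{ far}).$$

Choose $d$ small and then $M$ large, so that on $\mathcal U$ the frequency of mutual cooperation is at least $1-\delta$ and

$$|\dot\zeta-f(\zeta)|\le\frac\omega2,\qquad\dot z(\mathrm H)<0,\qquad\dot z(\mathrm W_k),\ \dot z(\mathrm L_k)\ge\frac m2\quad(k\text{ far}).$$

*Step 4: Persistence.* While the trajectory is in $\mathcal U$, the radial velocity of $\zeta$ is positive at $|\zeta|=1$ and negative at $|\zeta|=3$. Its angular velocity lies in $[\omega/6,\,3\omega/2]$.

During one full turn, a given index $k$ is near over an angle $6\pi/n$, and hence for a time at most $36\pi/(n\omega)$. It is far over an angle at least $\pi$, and hence for a time at least $2\pi/(3\omega)$. By (S9), each of $z(\mathrm W_k)$ and $z(\mathrm L_k)$ loses at most

$$\ell=\frac{36\pi C_0}{n\omega}$$

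while $k$ is near, and gains at least $\pi m/(3\omega)$ while $k$ is far. By the choice of $n$, the gain exceeds $\ell$. These logits thus increase over every full turn and never fall more than $\ell$ below their initial values.

Start both agents with $1<|\zeta|<3$, $X(\mathrm H,\mathrm C)<d$, and $z(\mathrm W_k),z(\mathrm L_k)>\log[(1-d)/d]+\ell$ for all $k$. These conditions define a nonempty open set. By the estimates above, none of the inequalities defining $\mathcal U$ can become an equality. The trajectory therefore remains in $\mathcal U$ forever, which proves claim 2. ∎
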